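\documentclass[a4paper,12pt]{article}
\usepackage{natbib,amsthm,amsmath,amssymb,fullpage}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condGP}{Condition GP}
\newtheorem*{condLH}{Condition LH}
\newtheorem*{condR}{Condition R$(a)$}
\newtheorem*{condE}{Condition E$(b)$}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Data-driven priors and the limits of their concentration conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin and Walker obtain posterior concentration rates for a data-driven prior from a local condition on its mass and a global condition on its dependence on the data. How fast a rate can such conditions deliver? For iid data, we keep their global condition and weaken the local one to a mass bound on a Hellinger ball, which still suffices for a robustified posterior. Suppose that some estimator has squared Hellinger risk $O(n^{-a})$, and that the metric entropy of the model yields the squared rate $n^{-b}$, where $0<b\le a<1$. Put
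\[ \kappa=\max\Bigl\{a^2,\ \frac{2ab}{a+b}\Bigr\}. \]
In every such model we construct a prior that meets the two conditions at any squared rate slower than $n^{-\kappa}$. We then construct one such model in which, at almost every parameter value, no prior on any sieve meets them, or the original conditions, at a squared rate faster than $n^{-\kappa}$. In this model, data-independent priors meet the conditions only up to exponent $b$, while the minimax exponent is $a$, and $b<\kappa<a$ whenever $b<a$. The lower bound also applies to PAC-Bayes bounds whose reference prior may depend on the truth.
\end{abstract}

\section{Introduction}
\label{S:intro}

A fixed prior that is to work well across a large model must place some mass near every member of it. If a Hellinger ball of radius $\eps_n$ about each possible truth is to have mass $e^{-Cn\eps_n^2}$, then the model can contain at most $e^{Cn\eps_n^2}$ disjoint balls of that radius. So uniform rates based on such a mass bound are tied to metric entropy, and priors on nets attain the entropy rate \citep{ggv}. A data-driven prior escapes this counting argument, since it can move its mass to wherever the data point. It is natural to ask how much can be gained in this way. In particular, can the prior mass argument now reach the minimax rate in every model?

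\citet{mw} give a general framework for such priors, which grew out of work on sparse regression \citep{mmw} and has since been applied to shape-constrained densities \citep{mono}. Their prior is centered at a sieve maximum likelihood estimator. A local condition gives it enough mass where the likelihood is high, and a global condition bounds
\begin{equation}
\label{eq:G}
G_n=\int_{\Theta_n}\bigl[\E_{\theta^\star}\{\pi_n(\theta)^p\}\bigr]^{1/p}\,\nu_n(d\theta)
\end{equation}
by $e^{Kn\eps_n^2}$. Here $\pi_n$ is the prior density, $\nu_n$ is a data-independent measure, and $p>1$. The quantity $\frac{p}{p-1}\log G_n$ is the information of order $p$, in the sense of \citet{sibson}, between the sample and a draw from the prior; see also \citet{egi}. The truth $\theta^\star$ is held fixed in \eqref{eq:G}. Thus the prior may learn as much as it likes about $\theta^\star$, but only $O(n\eps_n^2)$ nats about the sampling noise. The theorems in \citet{mw} give sufficient conditions, and leave open which rates the best choice of sieve and prior can deliver.

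Limits on procedures that retain little information have been studied in learning theory. \citet{bassily} and \citet{livni} prove such limits for threshold classifiers. \citet{brown} and \citet{fkl} show that certain classification tasks require memorization, and the latter find a cost of order $D/k$ nats for $k$ Gaussian observations in dimension $D$. For density estimation, the closest work concerns differential privacy. \citet{bkms} give a class that can be learned to one fixed accuracy, but not privately to the same accuracy. \citet{afzali} use synthetic samples to show that a class learnable to every accuracy is privately learnable. Approximate privacy does not bound \eqref{eq:G}, however, since it allows the whole sample to be disclosed with small probability. Our question also differs in that the information allowance $n\eps_n^2$ is tied to the rate being sought.

We answer the question in the worst case over iid models with polynomial rates. First we replace the sieve and local conditions of \citet{mw} by a mass bound on a Hellinger ball. Their conditions imply this bound, and together with the global condition it is enough for a robustified posterior to concentrate. Now suppose that some estimator has squared Hellinger risk $O(n^{-a})$ and that the squared entropy rate is $O(n^{-b})$, with $0<b\le a<1$. Our main result is that the best exponent the two conditions can be guaranteed to deliver is
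\begin{equation}
\label{eq:kappa}
\kappa=\kappa(a,b)=\max\Bigl\{a^2,\ \frac{2ab}{a+b}\Bigr\}.
\end{equation}
For example, with $a=1/2$ and $b=1/4$, there is a single model in which fixed priors meet the conditions down to the squared rate $n^{-1/4}$, data-driven priors down to exponent $1/3$, and the minimax exponent is $1/2$.

The second term in \eqref{eq:kappa} has a simple reading. For accuracy $\eps$, the entropy argument needs $\eps^{-2/b}$ observations and the estimator needs $\eps^{-2/a}$. A data-driven prior needs the geometric mean of these two sample sizes. The first term takes over when $b\le a^2/(2-a)$, and it is available with no entropy assumption at all.

Section~\ref{S:main} states the conditions and the three theorems, and Section~\ref{S:proofs} proves them. Section~\ref{S:examples} applies the results to the priors of \citet{mw}, to fixed priors, and to the oracle priors of PAC-Bayes theory. Section~\ref{S:discuss} concludes, and the remaining calculations are collected in the Appendix.

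\section{Empirical priors and attainable rates}
\label{S:main}

\subsection{Two conditions on the prior}

Let $X_1,\ldots,X_n$ be iid with density $p^\star=p_{\theta^\star}$, a member of a model $\{p_\theta:\theta\in\Theta\}$. Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a countably generated $\sigma$-field. The Hellinger distance is given by $H^2(f,g)=\frac12\int(f^{1/2}-g^{1/2})^2\,d\mu$.

A \emph{sieve} will mean any measurable space $\Theta_n$ indexing a jointly measurable family of densities $p_\theta$. It need not be finite-dimensional or contained in the model. An \emph{empirical prior} is a probability measure $\Pi_n(d\theta)=\pi_n(\theta)\,\nu_n(d\theta)$ on $\Theta_n$, where $\nu_n$ is $\sigma$-finite and data-independent, and $\pi_n$ is a measurable function of $\theta$ and the data. None of these objects may depend on $\theta^\star$. Write
\[ B(r)=\{\theta\in\Theta_n:H(p^\star,p_\theta)\le r\}. \]
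The constants in the next two conditions may depend on $\theta^\star$.

\begin{condGP}
For some $p>1$ and $K>0$, the integral \eqref{eq:G} satisfies $G_n\le e^{Kn\eps_n^2}$ for all large $n$.
\end{condGP}

\begin{condLH}
For some $C,M>0$, $\ \prob_{\theta^\star}\bigl[\Pi_n\{B(M\eps_n)\}\ge e^{-Cn\eps_n^2}\bigr]\to1$.
\end{condLH}

Condition~GP is the global prior condition of \citet{mw}. Condition~LH, a local Hellinger condition, involves neither a maximum likelihood estimator nor a Kullback--Leibler approximation. Proposition~\ref{prop:mw} shows that the hypotheses of either of their general theorems imply GP and LH.

These two conditions still yield a concentration theorem, provided that the log-likelihood ratio is replaced by the bounded version of \citet{bb18},
\[ T_n(\theta,\theta')=\sum_{i=1}^n\frac{p_{\theta'}^{1/2}(X_i)-p_\theta^{1/2}(X_i)}{p_{\theta'}^{1/2}(X_i)+p_\theta^{1/2}(X_i)},\qquad 0/0=0. \]
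For $\alpha>0$, define
\begin{equation}
\label{eq:post}
\Pi^n(d\theta)\propto\frac{\Pi_n(d\theta)}{W_n(\theta)},\qquad W_n(\theta)=\int e^{\alpha T_n(\theta,\theta')}\,\Pi_n(d\theta').
\end{equation}
With the log-likelihood ratio in place of $T_n$, this would be the fractional posterior that results from Type~1 regularization in \citet{mw}. For fixed priors, robust posteriors of this kind are due to \citet{bb20} and \citet{baraud}.

\begin{thm}
\label{thm:suff}
Suppose that $n\eps_n^2\to\infty$ and that Conditions GP and LH hold at $\theta^\star$. If $0<\alpha\le(1-p^{-1})/16$, then, for a sufficiently large constant $M'$, the measure \eqref{eq:post} satisfies $\E_{\theta^\star}\Pi^n\{B(M'\eps_n)^c\}\to0$.
\end{thm}

\begin{proof}
Given in Section~\ref{SS:p1}.
\end{proof}

\subsection{A rate that is always available}

We describe a model by two exponents. The first measures how well it can be estimated, and the second measures its size. Let $N(\eps)$ be the least number of Hellinger balls of radius $\eps$, centered in the model, that cover it.

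\begin{condR}
There are density estimators $\hat f_n$ and a constant $A$ such that $\E_{\theta^\star}H^2(p^\star,\hat f_n)\le An^{-a}$ for all $n\ge1$ and $\theta^\star\in\Theta$.
\end{condR}

\begin{condE}
With $\gamma=b^{-1}-1$, there is a constant $A>0$ such that $\log N(\eps)\le A\eps^{-2\gamma}$ for all $\eps\in(0,1]$.
\end{condE}

The entropy equation $n\eps^2=\eps^{-2\gamma}$ has the solution $\eps^2=n^{-b}$, which explains the parametrization. By convention, E$(0)$ imposes no restriction, and $\kappa(a,0)=a^2$. Note that $b\le\kappa\le a$ whenever $0\le b\le a\le1$.

\begin{thm}
\label{thm:upper}
Let $0<a\le1$ and $0\le b\le a$, and suppose that the model satisfies Conditions R$(a)$ and E$(b)$. For any $p>1$ and any $\eps_n$ with $n^\kappa\eps_n^2\to\infty$, there are empirical priors $\Pi_n$, supported on a countable subset of the model, such that
\[ \sup_{\theta^\star\in\Theta}G_n\le1+e^{n\eps_n^2}\qquad\text{and}\qquad\inf_{\theta^\star\in\Theta}\prob_{\theta^\star}\bigl[\Pi_n\{B(3\eps_n)\}=1\bigr]\to1. \]
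In particular, Conditions GP and LH hold at every $\theta^\star\in\Theta$.
\end{thm}

\begin{proof}
Given in Section~\ref{SS:p2}.
\end{proof}

\begin{remark}
With probability tending to one, these priors put all their mass on $B(3\eps_n)$. So the ordinary and fractional posteriors, whenever they are defined, concentrate at the same rate as \eqref{eq:post}. We do not claim that the priors satisfy the likelihood-based local conditions of \citet{mw}.
\end{remark}

\subsection{A model in which it cannot be improved}
\label{SS:model}

Fix $0<b\le a<1$, so that $\gamma=b^{-1}-1>0$. For $j\ge1$, set
\[ v_j=c\,2^{-j},\quad w_j=c\,2^{-j/a},\quad z_j=c\,2^{-j/a^2},\quad D_j=\lceil2^{\gamma j}\rceil,\quad h_j=2^{-j(\gamma+1)/(1-a)}, \]
where $c\in(0,1)$ makes $\sum_j(v_j+w_j+z_j)=1$. The parameter is a sequence $\theta=(\theta_1,\theta_2,\ldots)$ of blocks $\theta_j\in\RR^{D_j}$. One observation consists of a label $(j,\tau)$ and a measurement of block $j$:
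\begin{itemize}
\item with probability $v_j$, the label is $(j,1)$, and we see a uniformly chosen index $i\le D_j$ together with a draw from $\nm(\theta_{ji},1)$;
\item with probability $w_j$, the label is $(j,2)$, and we see a draw from $\nm_{D_j}(\theta_j,I)$;
\item with probability $z_j$, the label is $(j,3)$, and we see $[\theta_j]$, the vector $\theta_j$ with each coordinate rounded down to a multiple of $h_j$.
\end{itemize}
This defines a density $p_\theta$ for every sequence $\theta$, with $\mu$ built from counting and Lebesgue measures. The model is
\[ \Theta=\{\theta:\|\theta_j\|^2\le4D_j\text{ for all }j\}. \]
Let $\Gamma$ be the distribution under which all the $\theta_{ji}$ are iid $\nm(0,1)$. The probabilities $\Gamma(\|\theta_j\|^2>4D_j)\le(4e^{-3})^{D_j/2}$ are summable and less than one, so $\Gamma(\Theta)>0$.

\begin{thm}
\label{thm:lower}
Let $0<b\le a<1$. The model above satisfies Conditions R$(a)$ and E$(b)$. Moreover, for every sequence of sieves and empirical priors, the following holds for $\Gamma$-almost every $\theta^\star\in\Theta$: any $\eps_n$ for which Conditions GP and LH hold at $\theta^\star$ satisfies
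\[ \liminf_{n\to\infty}n^\kappa\eps_n^2>0. \]
\end{thm}

\begin{proof}
Given in Section~\ref{SS:p3}.
\end{proof}

\begin{remark}
Observations of type 1 carry most of the loss, but each concerns a single coordinate. Those of type 2 are rarer and make the block estimable, but using them means retaining some of their noise. Those of type 3 keep the loss due to type 2 within $O(n^{-a})$, and arrive too late to help the prior. The pairing of the first two types is a Gaussian form of the trapdoor construction of \citet{bkms}. The third type and the superposition of scales give a fixed model, with prescribed risk and entropy, that is hard at all large sample sizes.
\end{remark}

\begin{remark}
\label{re:exact}
Since $\kappa$ is strictly increasing in $a$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that this model satisfies R$(a')$ for no $a'>a$. Hence $a$ is its minimax exponent. Also, taking $0<b\le a^2/(2-a)$ shows that the entropy-free exponent $a^2$ in Theorem~\ref{thm:upper} is sharp for $a<1$.
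\end{remark}

\section{Proofs}
\label{S:proofs}

Throughout, $t=n\eps_n^2$, $q=p/(p-1)$, and $\rho(\theta)=[\E_{\theta^\star}\{\pi_n(\theta)^p\}]^{1/p}$, so that $G_n=\int\rho\,d\nu_n$. As in \citet{mw}, Condition~GP enters through H\"older's inequality. If $Z(\theta)\ge0$ is a measurable function of $\theta$ and the data, then
\begin{equation}
\label{eq:holder}
\E_{\theta^\star}\int Z(\theta)\,\Pi_n(d\theta)\le G_n\sup_\theta\bigl[\E_{\theta^\star}\{Z(\theta)^q\}\bigr]^{1/q}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:suff}}
\label{SS:p1}

The first lemma is a version of the moment bounds in \citet{bb18}. We include its short proof.

\begin{lem}
\label{lem:mgf}
For $0<\lambda\le1/16$,
\[ \E_{\theta^\star}e^{\lambda T_n(\theta,\theta')}\le\exp\bigl[n\lambda\{3H^2(p^\star,p_\theta)-\tfrac18H^2(p^\star,p_{\theta'})\}\bigr]. \]
\end{lem}

\begin{proof}
Let $s,f,g$ be the square roots of $p^\star,p_\theta,p_{\theta'}$. Put $u=(f+g)/2$ and $\psi=(g-f)/(g+f)$, and let $x=\|s-f\|$ and $y=\|s-g\|$ in $L_2(\mu)$. Expand $s^2=\{u+(s-u)\}^2$ and use $\psi u=(g-f)/2$, $\int\psi u^2\,d\mu=0$, and $|\psi|\le1$. This gives
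\[ \int\psi s^2\,d\mu\le\langle g-f,s-u\rangle+\|s-u\|^2\le\tfrac12(x^2-y^2)+\tfrac14(x+y)^2\le\tfrac54x^2-\tfrac18y^2. \]
Similarly, $\int\psi^2s^2\,d\mu\le\frac12\|g-f\|^2+2\|s-u\|^2=x^2+y^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\int e^{\lambda\psi}s^2\,d\mu\le1+\lambda(21x^2-y^2)/16$. The claim follows from independence, as $x^2=2H^2(p^\star,p_\theta)$ and $y^2=2H^2(p^\star,p_{\theta'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $L=(K+C+1)/(p-1)$ and $B'=B(M\eps_n)\cap\{\pi_n\le e^{Lt}\rho\}$. For large $n$,
\[ \E_{\theta^\star}\Pi_n(\pi_n>e^{Lt}\rho)\le e^{-L(p-1)t}G_n\le e^{-(C+1)t}. \]
By Markov's inequality and LH, $\Pi_n(B')\ge e^{-Ct}/2$ with probability tending to one. For $\mathcal A\subseteq\Theta_n$, put
\[ J(\mathcal A)=\int_{B'}\int_{\mathcal A}e^{\alpha T_n(\theta,\theta')}\,\Pi_n(d\theta')\,\Pi_n(d\theta). \]
The Cauchy--Schwarz inequality and the antisymmetry of $T_n$ give
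\[ \int\frac{d\Pi_n}{W_n}\ge\frac{\Pi_n(B')^2}{J(\Theta_n)},\qquad W_n(\theta')\ge\int_{B'}e^{-\alpha T_n(\theta,\theta')}\,\Pi_n(d\theta)\ge\frac{\Pi_n(B')^2}{\int_{B'}e^{\alpha T_n(\theta,\theta')}\,\Pi_n(d\theta)}. \]
Therefore $\Pi^n(\mathcal A)\le J(\mathcal A)J(\Theta_n)/\Pi_n(B')^4$.

To bound $J$, use $\pi_n\le e^{Lt}\rho$ in the outer integral, and apply \eqref{eq:holder} and Lemma~\ref{lem:mgf}, with $\lambda=q\alpha$, to the inner one. For nonrandom $\mathcal A$, this yields
\[ \E_{\theta^\star}J(\mathcal A)\le e^{Lt}G_n^2\exp\Bigl\{3\alpha M^2t-\tfrac18\alpha n\inf_{\theta'\in\mathcal A}H^2(p^\star,p_{\theta'})\Bigr\}. \]
Set $C_1=L+2K+3\alpha M^2+1$ and $\mathcal A=B(M'\eps_n)^c$. With probability tending to one, $J(\Theta_n)\le e^{C_1t}$ and $J(\mathcal A)\le e^{(C_1-\alpha M'^2/8)t}$, and hence
\[ \Pi^n(\mathcal A)\le16\,e^{(4C+2C_1-\alpha M'^2/8)t}. \]
The right-hand side vanishes for large $M'$. Since $\Pi^n(\mathcal A)\le1$, its expectation vanishes too.
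\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{SS:p2}

Since $G_n$ is nondecreasing in $p$, we may assume that $p\ge2$ is an integer. Let $\mathcal D$ be a countable Hellinger-dense subset of the model; if $b>0$, let it also contain the finite nets used below. Let $\hat\theta_m$ be the first element of $\mathcal D$ whose distance to $\hat f_m$ is within $m^{-1/2}$ of the distance from $\hat f_m$ to the model. Then $H(p^\star,p_{\hat\theta_m})\le2H(p^\star,\hat f_m)+m^{-1/2}$, so
\begin{equation}
\label{eq:risk}
\E_{\theta^\star}H^2(p^\star,p_{\hat\theta_m})\lesssim m^{-a}.
\end{equation}
Take $\Theta_n=\mathcal D$, with counting measure. All bounds and limits in this subsection are uniform in $\theta^\star\in\Theta$.

The plan is to take $p$ disjoint parts of the sample, all of the same size, and to apply one rule to each part. This produces iid random probability mass functions $Q_1,\ldots,Q_p$ on $\mathcal D$. Their geometric mean
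\[ g(\theta)=\prod_{l=1}^pQ_l(\theta)^{1/p} \]
satisfies the global condition automatically, because independence gives
\begin{equation}
\label{eq:free}
\sum_\theta\bigl[\E_{\theta^\star}\{g(\theta)^p\}\bigr]^{1/p}=\sum_\theta\E_{\theta^\star}Q_1(\theta)=1.
\end{equation}
\citet{vkb} use geometric means of fits to disjoint samples for a different purpose. The work here is to make the $Q_l$ overlap near the truth, so that
\begin{equation}
\label{eq:goal}
\prob_{\theta^\star}\bigl[g\{B(\eps_n)\}\ge e^{-t}\bigr]\to1,
\end{equation}
where $g(B)=\sum_{\theta\in B}g(\theta)$. Each term in \eqref{eq:kappa} corresponds to one way of doing so. Write $\omega_n=n^\kappa\eps_n^2$, so that $\omega_n\to\infty$ and $t=\omega_nn^{1-\kappa}$.

The first way is to refit the estimator to a small synthetic sample. This is the idea behind the reduction in \citet{afzali}.

\begin{lem}
\label{lem:boot}
If $\kappa=a^2$, then the $Q_l$ can be chosen so that \eqref{eq:goal} holds.
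\end{lem}

\begin{proof}
Use parts of size $\lfloor n/p\rfloor$, and let $f_l$ be the density estimate in \eqref{eq:risk} computed from part $l$. Put $m=\lceil n^a\omega_n^{-1/2}\rceil$. Let $Q_l$ be the distribution of $\hat\theta_m$ under iid sampling from $f_l$, and let $Q^\star$ be its distribution under $p^\star$. Total variation is at most $\sqrt2H$, and $H^2$ is subadditive over products, so
\[ \E_{\theta^\star}\TV(Q_l,Q^\star)\le\{2m\,\E_{\theta^\star}H^2(p^\star,f_l)\}^{1/2}\lesssim(mn^{-a})^{1/2}\to0. \]
Also $Q^\star\{B(\eps_n)^c\}\lesssim m^{-a}\eps_n^{-2}\le\omega_n^{a/2-1}\to0$. Since $g\ge\min_lQ_l\ge Q^\star-\sum_l(Q^\star-Q_l)_+$ pointwise,
\[ g\{B(\eps_n)\}\ge Q^\star\{B(\eps_n)\}-\sum_l\TV(Q_l,Q^\star), \]
and the right-hand side tends to one in probability.
\end{proof}

The second way spends the allowance $e^{-t}$. We average many crude estimates, which reduces their variability though not their bias. We then add as much Gaussian noise as the entropy permits and round to a net. The averaging step follows the subsample-and-aggregate method of \citet{nrs}.

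\begin{lem}
\label{lem:noise}
If $\kappa=2ab/(a+b)$, then the $Q_l$ can be chosen so that \eqref{eq:goal} holds.
\end{lem}

\begin{proof}
Here $b>0$ and $\kappa/a+\kappa/b=2$. For large $n$, put
\[ \eta^2=n^{-\kappa},\quad D=A\eta^{-2\gamma},\quad\sigma^2=\eta^2/D,\quad m=\lfloor n^{\kappa/a}/p\rfloor,\quad k=\lfloor n^{1-\kappa/a}\rfloor. \]
Then $pmk\le n$, $m^{-a}\lesssim\eta^2$, and
\begin{equation}
\label{eq:Dk}
D/k\lesssim n^{\kappa/b-\kappa+\kappa/a-1}=n^{1-\kappa}.
\end{equation}
Let $\mathcal N$ be an $\eta$-net of the model with $\log|\mathcal N|\le D$. Write $s_\theta=p_\theta^{1/2}$ and $s^\star=s_{\theta^\star}$. Let $P$ be the orthogonal projection of $L_2(\mu)$ onto the finite-dimensional span of $\{s_\theta:\theta\in\mathcal N\}$. For $y$ in this span, let $r(y)$ be the $\theta\in\mathcal N$ with $s_\theta$ nearest to $y$, ties being broken in a fixed order.

Part $l$ consists of $k$ disjoint subsamples of size $m$. Let $\bar s_l$ be the average of the $k$ functions $s_{\hat\theta_m}$ computed from them, and let $\bar s=p^{-1}\sum_l\bar s_l$. With $\xi$ an independent standard normal vector in the span, let $Q_l$ be the distribution of $r(P\bar s_l+\sigma\xi)$ given the data. Define $\bar Q$ in the same way from $\bar s$.

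If $\phi_\sigma$ is the density of $\sigma\xi$, then
\[ \prod_l\phi_\sigma(y-P\bar s_l)^{1/p}=e^{-\Delta}\phi_\sigma(y-P\bar s),\qquad\Delta=\frac1{2p\sigma^2}\sum_l\|P(\bar s_l-\bar s)\|^2. \]
Integrating over $\{y:r(y)=\theta\}$ and applying H\"older's inequality gives $g(\theta)\ge e^{-\Delta}\bar Q(\theta)$. Each $\bar s_l$ is an average of $k$ iid terms, so \eqref{eq:risk} and \eqref{eq:Dk} yield
\[ \E_{\theta^\star}\Delta\le\frac{\E_{\theta^\star}\|\bar s_1-\E_{\theta^\star}\bar s_1\|^2}{2\sigma^2}\le\frac{\E_{\theta^\star}\|s_{\hat\theta_m}-s^\star\|^2}{2k\sigma^2}\lesssim\frac Dk\lesssim n^{1-\kappa}=o(t). \]
Hence $e^{-\Delta}\ge2e^{-t}$ with probability tending to one.

It remains to show that $\bar Q\{B(\eps_n)\}\to1$ in probability. Let $s^\circ$ be the root density of a net point with $\|s^\circ-s^\star\|\le\sqrt2\eta$. Put $Y=P\bar s+\sigma\xi$ and $\tilde s=s_{r(Y)}$. From $\|Y-\tilde s\|\le\|Y-s^\circ\|$ we get $\|\tilde s-s^\circ\|^2\le2\langle Y-s^\circ,\tilde s-s^\circ\rangle$, and therefore
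\[ \|\tilde s-s^\circ\|\le2\|\bar s-s^\circ\|+2\sigma\max_{\theta\in\mathcal N}\frac{\langle\xi,s_\theta-s^\circ\rangle}{\|s_\theta-s^\circ\|},\qquad 0/0=0. \]
The maximum has expectation at most $(2D)^{1/2}$, and $\E_{\theta^\star}\|\bar s-s^\star\|\lesssim\eta$ by \eqref{eq:risk}. Thus $\E\|\tilde s-s^\star\|\lesssim\eta$, and Markov's inequality gives $\E_{\theta^\star}\bar Q\{B(\eps_n)^c\}\lesssim\eta/\eps_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\theta_0\in\mathcal D$, and let $\hat B=\{\theta\in\mathcal D:H(p_{\hat\theta_n},p_\theta)\le2\eps_n\}$. If $g(\hat B)\ge e^{-t}$, let $\Pi_n$ be the normalized restriction of $g$ to $\hat B$. Otherwise, and for the finitely many $n$ at which $g$ is not defined, let $\Pi_n$ be the point mass at $\theta_0$. Then
\[ \pi_n(\theta)\le e^tg(\theta)+1(\theta=\theta_0), \]
so Minkowski's inequality and \eqref{eq:free} give $G_n\le e^t+1$.

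Since $\kappa\le a$, \eqref{eq:risk} shows that $H(p^\star,p_{\hat\theta_n})\le\eps_n$ with probability tending to one, and then $B(\eps_n)\subseteq\hat B\subseteq B(3\eps_n)$. If the event in \eqref{eq:goal} also occurs, then $\Pi_n$ is supported on $\hat B$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{SS:p3}

Conditions R$(a)$ and E$(b)$ are verified in Appendix~\ref{A:model}. For the lower bound, we first show that a density close to $p^\star$ reveals a sign vector strongly correlated with $\theta_j^\star$. We then show that such a vector must also be correlated with the noise in the sample, which Condition~GP forbids. The second step is a fingerprinting argument \citep{buv,dssuv}. We need it with exponential tails, because LH supplies only exponentially small mass.

Set $\delta=1/1440$, and call block $j$ \emph{typical} if $\|\theta_j^\star\|^2\le4D_j$ and $\sum_i|\theta_{ji}^\star|\ge3D_j/4$. The mean of $|\theta_{ji}^\star|$ under $\Gamma$ is $(2/\pi)^{1/2}>3/4$, and $\sum_jD_j^{-1}<\infty$. By Chebyshev's inequality and the Borel--Cantelli lemma, all but finitely many blocks are typical for $\Gamma$-almost every $\theta^\star\in\Theta$.

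\begin{lem}
\label{lem:sign}
For each $j$, there is a measurable map $f\mapsto\chi(f)\in\{-1,1\}^{D_j}$, defined on all densities and free of $\theta^\star$, such that, if block $j$ is typical,
\[ H^2(p^\star,f)\le\delta^2v_j/2\quad\Longrightarrow\quad\langle\chi(f),\theta_j^\star\rangle\ge D_j/2. \]
\end{lem}

\begin{proof}
Write $D=D_j$, $v=v_j$, and $u=\theta_j^\star$. Define
\[ m_i(f)=\frac Dv\int\mathrm{sign}(y)\,f(j,1,i,y)\,dy, \]
and let $\chi_i(f)$ be $1$ if $m_i(f)\ge0$ and $-1$ otherwise. Note that $m_i(p^\star)=2\Phi(u_i)-1$, where $\Phi$ is the standard normal distribution function.

The label $(j,1)$ has probability $v$ under $p^\star$, and by assumption the root densities are within $\delta v^{1/2}$ in $L_2(\mu)$. By Cauchy--Schwarz, the integral of $|f-p^\star|$ over this label is at most $\delta v^{1/2}(2+\delta)v^{1/2}\le3\delta v$. Hence $\sum_i|m_i(f)-m_i(p^\star)|\le3\delta D$.

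Let $I=\{i:\chi_i(f)u_i<0\}$. For $i\in I$,
\[ |m_i(f)-m_i(p^\star)|\ge|2\Phi(u_i)-1|\ge\tfrac23\min(|u_i|,1), \]
so $\sum_{i\in I}\min(|u_i|,1)\le9\delta D/2$. Since $u_i^2\le\min(|u_i|,1)(1+u_i^2)$, Cauchy--Schwarz gives
\[ \sum_{i\in I}|u_i|\le(9\delta D/2)^{1/2}(5D)^{1/2}=D/8. \]
Therefore $\langle\chi(f),u\rangle=\sum_i|u_i|-2\sum_{i\in I}|u_i|\ge D/2$.
\end{proof}

For sample size $n$, let $j=j_n$ be the smallest integer with $2^{-j}\le n^{-\kappa}/4$, and again write $D=D_j$ and $u=\theta_j^\star$. The ball in Lemma~\ref{lem:sign}, namely
\[ B_n^\star=\{\theta\in\Theta_n:H^2(p^\star,p_\theta)\le\delta^2v_j/2\}, \]
has squared radius of exact order $n^{-\kappa}$.

Let $N_i$ be the number of normal measurements of $u_i$ in the sample, from observations of types 1 and 2, and let $S_i$ be their sum. Put $V=\sum_{i=1}^D(N_i+1)$. Let $F_n$ be the event that no observation has label $(j,3)$ and that $V\le4\E V$. This event depends only on the labels and indices, whose distribution is free of $\theta^\star$. Because $\kappa\ge a^2$, we have $nz_j\le1/4$, so
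\begin{equation}
\label{eq:F}
\prob_{\theta^\star}(F_n)\ge1/2.
\end{equation}
For any density $f$, split $\langle\chi(f),u\rangle=U_1(f)+U_2(f)$, where
\[ U_1(f)=\sum_i\chi_i(f)\{(N_i+1)u_i-S_i\},\qquad U_2(f)=\sum_i\chi_i(f)(S_i-N_iu_i). \]

\begin{lem}
\label{lem:finger}
There is a constant $c_0>0$, depending only on $a$ and $b$, with the following properties.
\begin{itemize}
\item[{\rm(i)}] For every $\theta^\star$ and every fixed density $f$,
\[ \prob_{\theta^\star}\{F_n,\ U_2(f)\ge D/4\}\le e^{-2c_0n^{1-\kappa}}. \]
\item[{\rm(ii)}] For any data-dependent probability measures $Q_n$ on $\Theta_n$, for $\Gamma$-almost every $\theta^\star$, and for all large $n$,
\[ \zeta_n(\theta^\star):=\E_{\theta^\star}\bigl[1_{F_n}\,Q_n\{\theta:U_1(p_\theta)\ge D/4\}\bigr]\le e^{-c_0n^{1-\kappa}}. \]
\end{itemize}
\end{lem}

\begin{proof}
We have $\E V=D+nw_jD+nv_j$, where
\[ D\asymp n^{\kappa/b-\kappa},\qquad nw_j\asymp n^{1-\kappa/a},\qquad nv_j\asymp n^{1-\kappa}. \]
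Since $b\le\kappa\le a$, it follows that $nv_j\lesssim D\lesssim nw_jD$. Using $\kappa/a+\kappa/b\ge2$, we find $c_0>0$ such that
\begin{equation}
\label{eq:exponent}
\frac{D^2}{128\,\E V}\ge2c_0\,n^{\kappa/b-\kappa+\kappa/a-1}\ge2c_0\,n^{1-\kappa}.
\end{equation}

Fix $\theta^\star$ and $f$, and condition on the labels and indices. Then $U_2(f)$ is centered normal with variance $V-D$, which is at most $4\E V$ on $F_n$. The normal tail bound and \eqref{eq:exponent} give (i).

For (ii), draw $\theta^\star$ from $\Gamma$ and then draw the data from $p_{\theta^\star}$. The likelihood factors over blocks, and on $F_n$ the sample contains no rounded copy of $u$. So, on $F_n$, the $u_i$ are conditionally independent given the data, with
\[ u_i\mid X_1,\ldots,X_n\sim\nm\Bigl(\frac{S_i}{N_i+1},\ \frac1{N_i+1}\Bigr). \]
For every $f$, the conditional distribution of $U_1(f)$ is therefore $\nm(0,V)$. As $Q_n$ is a function of the data alone, Fubini's theorem and the same tail bound give $\int\zeta_n\,d\Gamma\le e^{-2c_0n^{1-\kappa}}$. Hence
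\[ \Gamma\bigl(\zeta_n>e^{-c_0n^{1-\kappa}}\bigr)\le e^{-c_0n^{1-\kappa}}. \]
This is summable because $\kappa<1$, and the Borel--Cantelli lemma gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a $\theta^\star\in\Theta$ for which all but finitely many blocks are typical and Lemma~\ref{lem:finger}(ii) holds with $Q_n=\Pi_n$. The excluded $\Gamma$-null set does not depend on $\eps_n$, or on the constants in GP and LH.

For large $n$, Lemma~\ref{lem:sign} shows that every $\theta\in B_n^\star$ has $U_1(p_\theta)\ge D/4$ or $U_2(p_\theta)\ge D/4$. Bound the first case by Lemma~\ref{lem:finger}(ii), and the second by \eqref{eq:holder} and Lemma~\ref{lem:finger}(i). This gives
\begin{equation}
\label{eq:master}
\E_{\theta^\star}\{1_{F_n}\Pi_n(B_n^\star)\}\le e^{-c_0n^{1-\kappa}}+G_n\,e^{-2c_0n^{1-\kappa}/q}.
\end{equation}

Suppose that GP and LH hold, and that $n^\kappa\eps_n^2\to0$ along a subsequence. Along it, $t=o(n^{1-\kappa})$, and eventually $B(M\eps_n)\subseteq B_n^\star$. By LH and \eqref{eq:F}, the left-hand side of \eqref{eq:master} is at least $\{\frac12-o(1)\}e^{-Ct}$. Multiplying by $e^{Ct}$ and using GP, we obtain
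\[ \tfrac12-o(1)\le e^{Ct-c_0n^{1-\kappa}}+e^{(C+K)t-2c_0n^{1-\kappa}/q}\to0, \]
which is a contradiction.
\end{proof}

\section{Examples}
\label{S:examples}

\subsection{Priors centered at a sieve maximum likelihood estimator}

Let $L_n$ denote the likelihood. Theorem~1 of \citet{mw} assumes their Conditions S1, LP1, and GP1. The last of these is our GP. Condition~S1 provides a deterministic $\theta^\dagger\in\Theta_n$ for which the mean and variance of $\log\{L_n(\theta^\star)/L_n(\theta^\dagger)\}$ are at most $n\eps_n^2$. Condition~LP1 asks that, for constants $d,C>0$ and with probability tending to one,
\[ \Pi_n\Bigl\{\theta:L_n(\theta)\ge e^{-dn\eps_n^2}\max_{\Theta_n}L_n\Bigr\}\ge e^{-Cn\eps_n^2}. \]

Their Theorem~2 concerns a mixture prior over submodels. Conditions S2 and LP2 imply the same two properties on one submodel, whose weight is at least $e^{-O(n\eps_n^2)}$. (We read the inequality in LP2 in the direction in which their proof uses it.) Condition GP2 is GP for the mixture, before regularization, on the disjoint union of the submodels.

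\begin{prop}
\label{prop:mw}
For iid data and $n\eps_n^2\to\infty$, either set of conditions implies GP and LH. Consequently, in the model of Section~\ref{SS:model}, for any sieves and priors and for $\Gamma$-almost every $\theta^\star\in\Theta$, neither set holds for such a sequence $\eps_n$ with $\liminf n^\kappa\eps_n^2=0$.
\end{prop}

\begin{proof}
Given in Appendix~\ref{A:mw}.
\end{proof}

So, when $b<a$, both theorems miss the minimax rate of this model by a power of $n$, however the sieve, center, and shape of the prior are chosen.

\subsection{Data-independent priors}

A deterministic prior has $G_n=1$, so only LH is at issue. Under E$(b)$, the uniform distribution on a minimal $\eps_n$-net satisfies LH with $\eps_n^2=n^{-b}$. In our model nothing better is possible.

\begin{prop}
\label{prop:fixed}
Consider the model of Section~\ref{SS:model} and any sequence of deterministic priors. For $\Gamma$-almost every $\theta^\star\in\Theta$, Condition LH implies $\liminf n^b\eps_n^2>0$.
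\end{prop}

\begin{proof}
Given in Appendix~\ref{A:fixed}.
\end{proof}

In this model, then, letting the prior depend on the data raises the exponent available from Theorem~\ref{thm:suff} from exactly $b$ to exactly $\kappa$.

\subsection{Oracle priors in PAC-Bayes bounds}

PAC-Bayes bounds control the risk of a data-dependent measure $Q_n$ at the price of a term $n^{-1}\KL(Q_n,Q_n^\star)$, where $Q_n^\star$ is a data-independent reference prior \citep{zhang}. In localized versions, the reference may depend on the truth \citep{catoni}. Even this freedom does not get past $\kappa$.

\begin{prop}
\label{prop:pac}
Consider the model of Section~\ref{SS:model} and any data-dependent probability measures $Q_n$ on any sieves. For $\Gamma$-almost every $\theta^\star\in\Theta$, and for all deterministic probability measures $Q_n^\star$, which may depend on $\theta^\star$,
\[ \liminf_{n\to\infty}\ n^\kappa\,\E_{\theta^\star}\Bigl\{\int H^2(p^\star,p_\theta)\,Q_n(d\theta)+\frac1n\KL(Q_n,Q_n^\star)\Bigr\}>0. \]
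\end{prop}

\begin{proof}
Given in Appendix~\ref{A:pac}.
\end{proof}

In the other direction, if $Q_n^\star$ has density $\rho/G_n$, then Jensen's inequality gives $\E_{\theta^\star}\KL(\Pi_n,Q_n^\star)\le q\log G_n$. So the priors in Theorem~\ref{thm:upper} concentrate at rate $\eps_n$ and have a complexity term of order $\eps_n^2$.

\section{Conclusion}
\label{S:discuss}

The global prior condition is a budget on how much a prior may learn about the sampling noise. For iid models with risk exponent $a$ and entropy exponent $b$, where $0<b\le a<1$, this budget and a Hellinger mass bound deliver the exponent $\max\{a^2,2ab/(a+b)\}$, and in the worst case no more. The answer does not depend on $p$, or on whether the local mass is required to be $e^{-Cn\eps_n^2}$ or one.

Two qualifications are in order. First, Theorem~\ref{thm:lower} limits what the conditions can establish. It does not say that every posterior in the model is slow. Second, the model was built for the purpose, and nothing is lost in the exponent when entropy already gives the minimax rate, that is, when $b=a$. It would be useful to know whether a gap occurs in a model of everyday interest. The best exponent guaranteed under the original likelihood-based local condition also remains open; our results show only that it is at most $\kappa$.

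\appendix

\section{Details for the model and the examples}

\subsection{Risk and entropy of the model in Section~\ref{SS:model}}
\label{A:model}

The labels have the same distribution under every parameter, so
\begin{equation}
\label{eq:H}
H^2(p_\theta,p_{\theta'})=\sum_j\Bigl\{\frac{v_j}{D_j}\sum_i\bigl(1-e^{-(\theta_{ji}-\theta_{ji}')^2/8}\bigr)+w_j\bigl(1-e^{-\|\theta_j-\theta_j'\|^2/8}\bigr)+z_j1\bigl([\theta_j]\ne[\theta_j']\bigr)\Bigr\}.
\end{equation}
The choice of $h_j$ ensures that $\sum_jD_jh_j^2\le\sum_jD_jh_j^{2(1-a)}<\infty$.

We begin with Condition R$(a)$. Let $k_j$ be the number of observations labeled $(j,2)$, and let $\bar\theta_j$ be their mean, with $\bar\theta_j=0$ if $k_j=0$. For $\theta^\star\in\Theta$,
\[ \E_{\theta^\star}\|\bar\theta_j-\theta_j^\star\|^2\le4D_j\,\E\frac1{k_j+1}\le4D_j\min\{1,(nw_j)^{-1}\}. \]
Let $\hat f_n$ have the known distribution of labels and indices, and the following conditional distributions.
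\begin{itemize}
\item For label $(j,1)$, use the normal distributions with means $\bar\theta_{ji}$.
\item If label $(j,3)$ has been observed, then a closed cube of side $h_j$ containing $\theta_j^\star$ is known. For $(j,3)$, use the point mass at the observed value. For $(j,2)$, use the normal distribution centered at the projection of $\bar\theta_j$ onto the cube.
\item If $(j,3)$ has not been observed, use any fixed distributions for $(j,2)$ and $(j,3)$.
\end{itemize}
The projection does not increase the distance to $\theta_j^\star$, and its squared error is at most $D_jh_j^2$. Splitting $H^2$ over labels as in \eqref{eq:H}, we get
\[ \E_{\theta^\star}H^2(p^\star,\hat f_n)\le\sum_j\Bigl[v_j\min\{1,(nw_j)^{-1}\}+2w_je^{-nz_j}+D_j\min(h_j^2,n^{-1})\Bigr]. \]
For a geometrically decreasing sequence $x_j$ and $0<a<1$, splitting the sum at $x_j=1/n$ shows that $\sum_jx_j^a\min\{1,(nx_j)^{-1}\}\lesssim n^{-a}$. This handles the first two terms, since $v_j\asymp w_j^a$, $w_j\asymp z_j^a$, and $e^{-x}\le\min(1,x^{-1})$. The third term is at most $D_jh_j^{2(1-a)}n^{-a}$, whose sum is $O(n^{-a})$. This proves R$(a)$.

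For Condition E$(b)$, fix an integer $J\ge1$ and let $J'=\lceil aJ\rceil\le J$. Partition $\Theta$ by partitioning each ball $\{\|\theta_j\|\le2D_j^{1/2}\}$ as follows.
\begin{itemize}
\item For $j\le J'$, use the half-open grid cubes of side $h_j2^{-J}$. These refine the rounding cells, and at most $\exp\{O(JD_j)\}$ of them meet the ball.
\item For $J'<j\le J$, use at most $(1+4\cdot2^{J-j})^{D_j}$ sets, each contained in a ball of radius $2^{j-J}D_j^{1/2}$. The usual volume bound permits this.
\item For $j>J$, do not subdivide.
\end{itemize}
If $\theta$ and $\theta'$ lie in the same cell, then \eqref{eq:H} gives
\[ H^2(p_\theta,p_{\theta'})\le4^{-J}\sum_{j\le J'}D_jh_j^2+\sum_{J'<j\le J}v_j4^{j-J}+\sum_{j>J}v_j+\sum_{j>J'}(w_j+z_j)\lesssim2^{-J}. \]
Since $a<1$ and $\gamma>0$, the logarithm of the number of cells is at most a constant times
\[ J\,2^{\gamma J'}+\sum_{j\le J}2^{\gamma j}(J-j+1)\lesssim2^{\gamma J}. \]
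Taking $2^{-J}$ of the order of a small multiple of $\eps^2$ proves E$(b)$.

\subsection{Proof of Proposition~\ref{prop:mw}}
\label{A:mw}

Only LH needs proof. Put $R_n(\theta)=L_n(\theta)/L_n(\theta^\star)$. By Chebyshev's inequality, $R_n(\theta^\dagger)\ge e^{-2t}$ with probability at least $1-t^{-1}$. The maximized likelihood is at least $L_n(\theta^\dagger)$. So, under either set of conditions, there is a constant $C'$ such that
\[ \prob_{\theta^\star}\bigl[\Pi_n\{\theta:R_n(\theta)\ge e^{-C't}\}\ge e^{-C't}\bigr]\to1. \]
For $\theta\notin B(M\eps_n)$, we have $\E_{\theta^\star}R_n(\theta)^{1/2}=\{1-H^2(p^\star,p_\theta)\}^n\le e^{-M^2t}$. Markov's inequality and \eqref{eq:holder} now give
\[ \E_{\theta^\star}\Pi_n\{\theta\notin B(M\eps_n):R_n(\theta)\ge e^{-C't}\}\le e^{Kt}\,e^{(C'/2-M^2)t/q}. \]
For large $M$, this is at most $e^{-(C'+1)t}$. Hence $\Pi_n\{B(M\eps_n)\}\ge e^{-C't}/2$ with probability tending to one, which gives LH. The second claim follows from Theorem~\ref{thm:lower}.

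\subsection{Proof of Proposition~\ref{prop:fixed}}
\label{A:fixed}

Let $j\ge1$ be the smallest integer with $2^{-j}\le n^{-b}$, so that $v_j\asymp n^{-b}$ and $D_j\asymp n^{1-b}$. For fixed $f$, the variable $\langle\chi(f),\theta_j^\star\rangle$ is $\nm(0,D_j)$ under $\Gamma$. Therefore
\[ \int\Pi_n\{\theta:\langle\chi(p_\theta),\theta_j^\star\rangle\ge D_j/2\}\,\Gamma(d\theta^\star)\le e^{-D_j/8}. \]
By Markov's inequality, the Borel--Cantelli lemma, and Lemma~\ref{lem:sign}, for $\Gamma$-almost every $\theta^\star\in\Theta$ and all large $n$,
\[ \Pi_n\{\theta:H^2(p^\star,p_\theta)\le\delta^2v_j/2\}\le e^{-D_j/16}. \]
If $n^b\eps_n^2\to0$ along a subsequence, then along it this set eventually contains $B(M\eps_n)$, while $n\eps_n^2=o(D_j)$. That contradicts LH.

\subsection{Proof of Proposition~\ref{prop:pac}}
\label{A:pac}

Use the notation of Section~\ref{SS:p3}. Take $\theta^\star$ such that all but finitely many blocks are typical and Lemma~\ref{lem:finger}(ii) holds. Put $I_n=\E_{\theta^\star}\KL(Q_n,Q_n^\star)$. For those $n$ with $I_n>c_0n^{1-\kappa}/4$, the complexity term alone gives the bound, so consider the remaining $n$.

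The number $I_n$ is the Kullback--Leibler divergence of the joint distribution of the data and $\theta\sim Q_n$ from the product of the data distribution and $Q_n^\star$. By Lemma~\ref{lem:finger}(i), the event $\{F_n,\ U_2(p_\theta)\ge D/4\}$ has probability at most $e^{-2c_0n^{1-\kappa}}$ under the product. The data processing inequality, applied to the indicator of this event, bounds its joint probability by
\[ \frac{I_n+\log2}{2c_0n^{1-\kappa}}\le\frac18+o(1). \]
Lemmas~\ref{lem:sign} and \ref{lem:finger}(ii) then give $\E_{\theta^\star}\{1_{F_n}Q_n(B_n^\star)\}\le\frac18+o(1)$. By \eqref{eq:F}, the expected mass of $Q_n$ outside $B_n^\star$ is at least $1/4$ for large $n$. The risk term is therefore at least $\delta^2v_j/8\asymp n^{-\kappa}$.

\end{document}
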